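# HIGH VARIANCE SCORE ESTIMATES ADD SHOT NOISE TO REVERSE DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What distribution does a diffusion model learn, on average over its training samples? Can the effect of those samples be described by Gaussian noise in the probability flow ODE, as path integral calculations suggest? We answer both questions for every sample size, time sampling distribution and loss weighting. For estimators linear in a set of features, the averaged sampler is an ODE driven by an explicit Poisson shot noise. The error is $O(\rho^2)$ in total variation, where $1/\rho$ is an explicit effective sample size. As $\rho\to0$, the noise is Gaussian to leading order if and only if a third moment condition holds. We also find exact limits when the noise does not vanish, and extend the error bounds to infinitely many features and to nonlinear networks. In the setting where the Gaussian "V kernel" was first proposed, its true size is $\log N/N$ for $N$ samples, rather than a positive constant.

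## 1 INTRODUCTION

A diffusion model is fit to finitely many noisy examples, so its score estimate is random. Sampling depends nonlinearly on that estimate, and the randomness need not average out. What does it do to the samples?

One answer appears in *High variance score function estimates help diffusion models generalize* (henceforth HV). Its main theorem concerns a linear estimator trained on $N$ samples from one particular time distribution, and integrated with step $\Delta t$. It asserts that if $N\to\infty$ with $N\Delta t=c\gg1$, the averaged sampler approximately follows the probability flow ODE plus Gaussian noise. The covariance of this noise, the V kernel, is said to have order $1/c$. Vastola (2025) develops the idea with a positive time cutoff. He notes that the kernel then vanishes for a fixed feature set, and studies feature sets that grow with $N$. Both arguments truncate a cumulant series without bounding the resulting error.

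More precise analyses exist in other settings. Hurault et al. (2025) expand the sampling error for Gaussian data and affine scores. George et al. (2025), Wang et al. (2026) and Latourelle-Vigeant et al. (2026) study high-dimensional limits. Danait et al. (2026) observe a logarithmic divergence of the time-integrated target variance, and expand the estimation risk with times bounded away from zero. None of these determines the averaged sampler when a few samples near $t=0$ can dominate the loss, which is the mechanism HV proposes.

We prove a finite-sample theorem that covers this mechanism. It assumes nothing about the tails of the weights, and it accounts for cumulants of all orders. We also give necessary and sufficient conditions for the noise to vanish and for it to be Gaussian. These results show that HV's theorem is incorrect as stated. We give its corrected form, and exhibit a nearby time distribution for which noise of order $1/c$ does survive.

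Several ingredients are classical. Limits of averages with heavy-tailed weights go back to Breiman (1965). Our third moment condition is analogous to the Kingman criterion in population genetics (Möhle & Sagitov, 2001), and the rates in Corollary 3 are known there for normalized power-law weights (Schweinsberg, 2003; Huillet, 2013). For bias expansions of weighted averages under moment assumptions, see Deligiannidis et al. (2024).

## 2 MATHEMATICAL FORMULATION

**Diffusion models.** Data $x_0\sim p_0$ on $\mathbb R^D$ are corrupted to $x_t=\alpha_tx_0+\sigma_t\epsilon$, where $\epsilon\sim\mathcal N(0,I)$ and $t\le T$. As in HV, $\beta_t$ and $g_t$ are smooth and positive, and $\alpha_t=\exp(-\int_0^t\beta)$. The scale $\sigma_t$ is continuous and positive for $t>0$, with $\sigma_t^2\sim g_0^2t$ as $t\to0$.

The score estimator is $W\phi(x,t)/\sigma_t$, where $\phi\in\mathbb R^{F+1}$ has first coordinate $1$. Sampling integrates

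$$\dot x=-\beta_tx-\gamma_tW\phi(x,t),\qquad \gamma_t:=\frac{g_t^2}{2\sigma_t}=O(t^{-1/2}),\tag{1}$$

from $T$ to $0$. We assume throughout that:

- $p_0$ has moments of all orders;
- $\phi$ and its $x$-derivatives up to order five are continuous on $\mathbb R^D\times[0,T]$;
- the derivatives of orders one to five are bounded.

Finite training sets and linear features are allowed. Matrices carry the Frobenius norm.

**Weighted denoising score matching.** Let $\lambda$ be any probability measure on $(0,T]$, and let $w$ be any positive measurable function there. Both may depend on $N$. A training sample is $z=(t,x_0,\epsilon)\sim\lambda\otimes p_0\otimes\mathcal N(0,I)$. Write $\phi(z)=\phi(x_t,t)$ and $Y=-\epsilon$. Given $N\ge2$ independent samples, $\hat W$ is the minimum-norm minimizer of

$$\sum_{i=1}^Nw(t_i)\,|W\phi(z_i)-Y_i|^2.\tag{2}$$

HV's theorem concerns $w=\sigma_t^{-2}$ and $\lambda_*(dt)=\sigma_t^2\,dt/Z_\sigma$, where $Z_\sigma=\int_0^T\sigma_t^2\,dt$.

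**Learned distributions.** Let $q_W$ be the law of the output of (1). We compare laws using $\|\mu\|=\sup_f|\int f\,d\mu|$. Our results hold in each of two settings:

- The seed $x_T$ is a nondegenerate Gaussian, (1) is solved exactly, and $f$ ranges over measurable functions with $|f|\le1$. This is total variation.
- The seed is fixed, and (1) is solved exactly or by Euler steps of any size $\Delta t=T/n$. Here $f$ and its first four derivatives are bounded by $1$.

## 3 WEIGHT SHARES AND SAMPLING VARIANCE: INTUITION

How large is the variance caused by small times? Under $\lambda_*$ it is governed by

$$\int_{\Delta t}^Tw^2\,d\lambda_*\sim\frac{\log(1/\Delta t)}{g_0^2Z_\sigma}.$$

HV's Eq. 47 assigns this quantity the order $1/\Delta t$, which is the origin of its constant-size kernel.

Correcting the integral is not enough for a general theory. A sample with a huge weight forces the fit through one point, after which more weight has no effect. What matters is the sample's *share* of the total weight. Let $a>0$ be the unique solution of $N\,\mathbb E[w/(w+a)]=1$, and define

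$$\pi(t)=\frac{w(t)}{w(t)+a},\qquad \nu(dt)=N\pi(t)\lambda(dt),\qquad \rho_k=N\,\mathbb E\pi^k,\qquad\rho=\rho_2.\tag{3}$$

The probability measure $\nu$ is the time distribution that training effectively sees. By Cauchy–Schwarz and $\pi\le1$,

$$1/N\le\rho\le1,\qquad\rho^2\le\rho_3\le\rho,\qquad\rho_3^2\le\rho\rho_4.\tag{4}$$

If $\rho$ comes from many tiny shares, we expect Gaussian noise. If it comes from rare large shares, we expect jumps.

## 4 MAIN THEORETICAL RESULTS

Let $\mathbb E_\nu$ denote expectation with $t\sim\nu$, and set

$$K=\mathbb E_\nu[\phi\phi^\top],\qquad W_*=\mathbb E_\nu[Y\phi^\top]K^{-1},\qquad r=Y-W_*\phi,\qquad h=\phi^\top K^{-1}\phi.$$

Giving the sample $z$ its share of the loss changes the optimum by the *kick*

$$J(z)=\frac{\pi}{1-\pi+\pi h}\;r\,\phi(z)^\top K^{-1}.\tag{5}$$

In Theorems 1 and 2 we assume $K\succeq\kappa I$ for some $\kappa>0$. Constants, including those implied by $\lesssim$, may depend on $\kappa$, the features, the data, the schedule and the seed. **They do not depend on $N$, $\lambda$, $w$ or $\Delta t$.**

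**Theorem 1 (The averaged sampler is driven by shot noise).** *Let $\Xi=\sum_{j=1}^nJ(z_j)$, where $n\sim\mathrm{Poisson}(N)$ and the $z_j$ are independent training samples. Then*

$$\|\mathbb Eq_{\hat W}-\mathbb Eq_{W_*+\Xi}\|\le C\rho^2.\tag{6}$$

*That is, up to this error, sampling from $\mathbb Eq_{\hat W}$ amounts to integrating*

$$\dot x=-\beta_tx-\gamma_tW_*\phi(x,t)+\xi(x,t),\qquad\xi(x,t)=-\gamma_t\,\Xi\,\phi(x,t).$$

*If $\Xi^G$ is Gaussian with the mean and covariance of $\Xi$, then*

$$\|\mathbb Eq_{\hat W}-\mathbb Eq_{W_*+\Xi^G}\|\le C\rho_3.\tag{7}$$

The proof occupies Appendices A–C. The field $\xi$ is drawn once and is continuous for $t>0$, so no stochastic integral is involved. Each of its cumulants is $N$ times the corresponding moment of $-\gamma_tJ(z)\phi(x,t)$. In particular, the V kernel is

$$V(x,t;x',t')=\gamma_t\gamma_{t'}\,N\,\mathbb E\big[J(z)\phi(x,t)\phi(x',t')^\top J(z)^\top\big].$$

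The two numbers $\rho$ and $\rho_3$ decide when the noise is present and when it is Gaussian.

**Theorem 2 (Exact criteria for vanishing and Gaussian noise).** *Suppose $p_0$ is not a point mass.*

*(a) We have $\mathbb E\min(1,|\hat W-W_*|^2)\le C\rho$. Conversely, $\mathbb E\min(1,|\hat W-W_0|^2)\ge\rho/C_L$ for every deterministic $W_0$ with $|W_0|\le L$. Thus the noise vanishes if and only if $\rho\to0$.*

*(b) Consider any sequence $(N,\lambda,w)$ with $\rho\to0$. There are Gaussian matrices $\mathcal G$ with*

$$\sup_{\|\Psi\|_{C^4}\le1}|\mathbb E\Psi(\hat W)-\mathbb E\Psi(\mathcal G)|=o(\rho)$$

*if and only if $\rho_3/\rho\to0$.*

When $\rho$ stays of order one, kicks interact, but an exact limit is still available. Put $S(z)=(\phi\phi^\top,Y\phi^\top)$. Let $\Pi_N$ be the law of $(\pi(t),t)$ under $\nu$. These laws live on the compact set $[0,1]\times[0,T]$, so they always have convergent subsequences.

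**Theorem 3 (Exact limit at any noise strength).** *Suppose $N\to\infty$ and $\Pi_N\Rightarrow\Pi$, with $\Pi(\{1\}\times[0,T])=0$. Let $(u_j,t_j)$ be a Poisson process of intensity $u^{-1}\Pi(du,dt)$ on $\{u>0\}$. Complete each $t_j$ to a sample $z_j$ with independent data and noise. Set*

$$(\mathsf K,\mathsf B)=\int_{\{u=0\}}\mathbb E[S\mid t]\,d\Pi+\sum_j\frac{u_j}{1-u_j}S(z_j).\tag{8}$$

*If $\mathsf K$ is almost surely invertible, then $\hat W\Rightarrow\mathsf B\mathsf K^{-1}$ and $\|\mathbb Eq_{\hat W}-\mathbb Eq_{\mathsf B\mathsf K^{-1}}\|\to0$. If Euler steps are used, we let $\Delta t\to0$ and integrate the limit exactly.*

Theorems 2 and 3 are proved in Appendices D and E.

### 4.1 SPECIAL CASES

In this subsection $w=\sigma_t^{-2}$, and HV's matrix $\bar K=\mathbb E_{\lambda_*}[\phi\phi^\top/\sigma_t^2]$ is invertible. Define

$$\bar B=\mathbb E_{\lambda_*}[Y\phi^\top/\sigma_t^2],\qquad e(x_0)=\bar B\bar K^{-1}\phi(x_0,0),\qquad k(x_0;x,t)=\phi(x_0,0)^\top\bar K^{-1}\phi(x,t).$$

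The proofs are in Appendix F.

**Corollary 1 (The corrected V kernel).** *Let $\lambda=\lambda_*$, or let $\lambda\propto\sigma_t^2$ on the Euler grid with $N\Delta t=c$. Then*

$$\rho\sim\frac{Z_\sigma\log N}{g_0^2T^2N},\qquad\rho_3=O(1/N).$$

*Up to an error $o(\log N/N)$, the averaged sampler follows the population-optimal ODE plus a Gaussian field with*

$$\mathbb E\xi(x,t)=-\frac{\log N}{g_0^2Z_\sigma N}\,\gamma_t\,\mathbb E_{x_0}\big[k(x_0;x_0,0)\,k(x_0;x,t)\,e\big],$$

$$V=\frac{\log N}{g_0^2Z_\sigma N}\,\gamma_t\gamma_{t'}\,\mathbb E_{x_0}\big[k(x_0;x,t)\,k(x_0;x',t')\,(I+ee^\top)\big].\tag{9}$$

*In particular, the limiting sampler is noiseless for every $c$.*

Compared with HV's Eq. 16, the factor $1/c$ becomes $\log N/N$, and both a drift and the term $ee^\top$ appear.

**Corollary 2 (On a finite training set, the naive objective has the same kernel).** *Theorem 1 also holds for the naive target $Y=\sigma_t\nabla\log p_t(x_t)$, where $p_t$ is the density of $x_t$. If $p_0$ has finite support, Corollary 1 holds for this target with the same formulas.*

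This agrees with the empirical finding of Bertrand et al. (2025) that removing target randomness has little effect on generalization.

**Corollary 3 (Power-law time sampling).** *Let $\lambda$ be fixed, with density asymptotic to a positive multiple of $t^{\eta-1}$ at zero. Suppose $\mathbb E[\phi(x_0,0)\phi(x_0,0)^\top]$ is invertible. Then:*

| Exponent | $\rho$ | $\lim\rho_3/\rho$ | Noise |
|---|---|---|---|
| $\eta>2$ | $\asymp1/N$ | $0$ | vanishing, Gaussian |
| $\eta=2$ | $\asymp\log N/N$ | $0$ | vanishing, Gaussian |
| $1<\eta<2$ | $\asymp N^{1-\eta}$ | $1-\eta/2$ | vanishing, jumps |
| $\eta=1$ | $\sim1/\log N$ | $1/2$ | vanishing, jumps |
| $0<\eta<1$ | $\to1-\eta$ | $1-\eta/2$ | persistent |

*In the last case,*

$$\hat W\Rightarrow-\Big(\sum_jv_j\epsilon_j\phi_j^\top\Big)\Big(\sum_jv_j\phi_j\phi_j^\top\Big)^{-1}.$$

*Here $(v_j)$ is Poisson with intensity $v^{-\eta-1}dv$, and the $(\phi_j,\epsilon_j)$ are independent copies of $(\phi(x_0,0),\epsilon)$.*

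That last limit is symmetric about zero, so the signal has been lost. Signal and noise can coexist if $\lambda$ depends on $N$.

**Corollary 4 (A setting where noise of order $1/c$ survives).** *Let $\lambda=(1-\Delta t)\lambda_*+\Delta t\,\delta_{\Delta t}$ with $N\Delta t=c$. For every $c>0$,*

$$\hat W\Rightarrow\Big(\bar B-\frac1{g_0^2c}\sum_{j=1}^n\epsilon_j\phi_j^\top\Big)\Big(\bar K+\frac1{g_0^2c}\sum_{j=1}^n\phi_j\phi_j^\top\Big)^{-1},\qquad n\sim\mathrm{Poisson}(c).$$

*For $c\ge1$ we have $\lim\rho\asymp1/c$, and the Gaussian description (7) has limiting error $O(1/c^2)$.*

### 4.2 NEURAL NETWORKS

Now replace $W\phi$ by a model $E_\theta(x,t)$, with loss $\ell_z(\theta)=\frac12|E_\theta(x_t,t)-Y|^2$. Let $\Theta(L)$ be the result of gradient flow on a loss $L$, run for a fixed time $\tau$ from a fixed initialization. Define

$$\hat\theta=\Theta\Big(\frac{\sum_iw(t_i)\ell_{z_i}}{\sum_iw(t_i)}\Big),\qquad\theta_*=\Theta(\mathbb E_\nu\ell),\qquad J(z)=\Theta\big((1-\pi)\mathbb E_\nu\ell+\pi\ell_z\big)-\theta_*.$$

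**Theorem 4 (Shot noise in lazy and nonlinear networks).** *The bounds (6) and (7) hold for $\hat\theta$, $\theta_*$ and this $J$, with no invertibility assumption, in both of the following cases. The constants depend on $\tau$.*

*(a) The model is $E_W=W\phi$, initialized at $W=0$. The map $\phi$ takes values in $\ell^2$, and its $x$-derivatives of orders zero to five are continuous and bounded in norm. The constants depend on these bounds, but not on the number of features.*

*(b) The parameter is $\theta\in\mathbb R^P$. The function $E_\theta(x,t)$ and all its $(\theta,x)$-derivatives are continuous and bounded, and $E_\theta=0$ for $\theta$ outside some ball.*

Case (b) includes tanh networks of any depth on a smooth input embedding with bounded values and derivatives, smoothly cut off at an arbitrarily large parameter radius. No linearization is made. The proof is in Appendix C.

## 5 INTERPRETING THE NOISE

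### 5.1 EXAMPLE: A CONSTANT FEATURE

Take $\phi\equiv1$ and write $p_i=w(t_i)/\sum_jw(t_j)$. Then $\hat W=-\sum_ip_i\epsilon_i$, and the output of (1) is

$$x_T/\alpha_T+s\hat W,\qquad s=\int_0^T\gamma_t/\alpha_t\,dt.$$

Averaging therefore convolves the noiseless output with a Gaussian of random variance $s^2\sum_ip_i^2$. The output determines $\hat W$, so both criteria in Theorem 2 apply directly to the generated samples.

This example checks the correction to HV without our general theory. Under $\lambda_*$ the weights are integrable, so $\sum p_i^2\le\max p_i\to0$ almost surely. HV's kernel instead predicts the positive variance $s^2Z_\sigma/(g_0^2T^2c)$.

It also shows that the order of (6) is attained. Fix a nonconstant $w$, bounded above and below, with $\mathbb Ew=1$. Put $m_k=\mathbb Ew^k$. Expanding the denominators gives, up to $o(N^{-2})$,

$$\rho=\frac{m_2}N+\frac{2m_2^2-2m_3}{N^2},\qquad\mathbb E\sum p_i^2=\frac{m_2}N+\frac{3m_2^2-m_2-2m_3}{N^2}.$$

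The cosine of one coordinate has mean $\mathbb Ee^{-\sum p_i^2/2}$ for $\hat W$, and mean $\exp(N\mathbb E[e^{-\pi^2/2}-1])$ for $\Xi$. These differ by $(1+o(1))\,m_2(m_2-1)/(2N^2)\asymp\rho^2$.

### 5.2 THE CENTRAL LIMIT THEOREM SEES HALF THE KERNEL

One might try to derive (9) from asymptotic normality. That gives the wrong constant.

Take $\lambda=\lambda_*$ and $t_N=N^{-1/2}(\log N)^{-1/4}$. With probability $1-O(Nt_N^2)\to1$, no training time is below $t_N$. Truncate there the sum $\sum_iw(t_i)(Y_i-\bar B\bar K^{-1}\phi(z_i))\phi(z_i)^\top$. Its mean is $O(Nt_N)$, and its third absolute moments sum to $O(N/t_N)$. Lyapunov's theorem therefore applies at scale $\sqrt{N\log N}$.

The resulting covariance contains $\log(1/t_N)\sim\frac12\log N$ where (9) contains $\log N$. Half of the V kernel thus comes from training sets whose total probability tends to zero.

## 6 DISCUSSION AND CONCLUSION

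Finite-sample training adds independent kicks to reverse diffusion, up to an error quadratic in their total variance. The Gaussian V kernel is the special case in which large kicks are negligible. The population objective depends only on the product $w\lambda$, whereas $\rho$ depends on how that product is split. Two implementations of one objective can therefore have different noise laws.

The results have three limitations. (i) Our derivative bounds are stronger than HV's square integrability, which does not by itself ensure that the ODE has a global solution. Like HV, we exclude features singular at $t=0$. (ii) The constants for exact least squares depend on the features, so we do not settle the unregularized regime $F\propto N$ of Vastola (2025). (iii) The necessity statements concern the learned parameters, and a particular sampler may be insensitive to some parameter directions.

## A REVERSE DIFFUSION IS SMOOTH IN THE PARAMETERS

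Call a $C^4$ function $\Psi$ *admissible* if $|\Psi|\le1$ and its first four derivatives at $W$ are bounded by $Ce^{C|W|}$.

**Lemma 5 (Sampler observables are admissible).** *In both settings of Section 2, $\Psi(W)=\int f\,dq_W$ is admissible, uniformly in $f$ and $\Delta t$. The same holds for the models of Theorem 4.*

*Proof.* Let $v_W$ be the right side of (1). Then $|\nabla_xv_W|\lesssim(1+\gamma_t)(1+|W|)$. The field and its mixed $(x,W)$-derivatives up to order five obey the same bound with an extra factor $1+|x|$.

Since $\gamma$ is integrable, Grönwall's inequality gives $1+|x_t|\lesssim e^{C|W|}(1+|x_s|)$ along any trajectory, in either time direction. Each $W$-derivative of a trajectory solves a linear equation with coefficient $\nabla_xv_W$. Its forcing is a sum of derivatives of $v_W$ applied to lower-order derivatives of the trajectory. By induction, the first four derivatives of a trajectory started at $x$ are bounded by

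$$Ce^{C|W|}(1+|x|)^C.\tag{10}$$

The same induction applies to Euler steps, since $\sum_{k\ge1}\gamma_{k\Delta t}\Delta t\lesssim1$. The chain rule now handles a fixed seed.

For a seed with Gaussian density $p_T$, let $y_t$ solve (1) with $y_0=x$. The output density satisfies

$$\log q_W(x)=\log p_T(y_T)+\int_0^T\operatorname{div}v_W(y_t,t)\,dt.$$

Its first four $W$-derivatives obey (10). Hence $|\partial_W^jq_W(x)|\lesssim e^{C|W|}(1+|x|)^Cq_W(x)$ for $j\le4$. The trajectory bound shows that the integral of this expression is at most $Ce^{C|W|}$. It also gives Gaussian tails for $q_W$, locally uniformly in $W$, which justifies differentiating under the integral.

The proof uses only the stated bounds on the drift. They hold for both models of Theorem 4, and in case (a) they do not involve the number of features. ∎

## B A ONE-SAMPLE EXPANSION FOR ARBITRARY WEIGHTS

Rescaling the weights does not change the estimator, so we take $a=1$.

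**Proposition 6 (Single samples determine the average).** *Let $(w_i,U_i,\Gamma_i)$, $i\le N$, be i.i.d., with $w>0$ and $U$ in a separable Hilbert space. Put $\pi=w/(1+w)$ and $\rho=N\mathbb E\pi^2$. Assume*

$$N\mathbb E\pi=1,\qquad\mathbb E[\pi U]=0,\qquad\Gamma\ge1+|U|,\qquad\mathbb E[\Gamma^4\mid w]\le M.$$

*Let $G$ be measurable with $|G|\le M$, and suppose that:*

*(i) $G$ is $C^4$ on $\{|y|<2\delta\}$, with derivatives bounded by $M$;*

*(ii) $(p,y)\mapsto G(pU+(1-p)y)$ is $C^2$ on $(0,1)\times\{|y|<2\delta\}$, with first and second derivatives bounded by $\Gamma$.*

*Then $X=\sum w_iU_i/\sum w_i$ satisfies*

$$\big|\mathbb EG(X)-G(0)-N\mathbb E[G(\pi U)-G(0)]\big|\le C(M,\delta)\rho^2.\tag{11}$$

*Proof.* We have $|G(x)-G(0)-G'(0)x|\lesssim|x|^2$ everywhere, so the left side of (11) is bounded by a constant. We may therefore assume that $\rho$ is small.

### B.1 REMOVING ONE SAMPLE

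Define

$$R=\sum_{j\ge2}w_j,\qquad X'=\frac1R\sum_{j\ge2}w_jU_j,\qquad p_u=\frac{w_1}{w_1+u}.$$

Then $X=p_RU_1+(1-p_R)X'$, and $(R,X')$ is independent of sample $1$. The truncated weight $\bar w=\min(w,2)$ satisfies

$$\pi\le\bar w\le3\pi,\qquad\bar w-\pi\le3\pi^2.$$

Thus $\bar R=\sum_{j\ge2}\bar w_j$ has mean in $[1-\rho,1+3\rho]$, and $\sum_j\mathbb E\bar w_j^2\le9\rho$.

Let $\zeta=\min(R,2)-1=\min(\bar R,2)-1$. Since $|\zeta|\le|\bar R-1|$ and $|\zeta-(\bar R-1)|\le(\bar R-1)^2$,

$$|\mathbb E\zeta|+\mathbb E\zeta^2\lesssim\rho.\tag{12}$$

Chernoff's bound with $e^{-x}\le1-x+x^2/2$ gives $\mathbb P(R<1/2)\le\exp(-s/4+9\rho s^2/2)$ for all $s>0$, provided $\rho\le1/4$. Optimizing in $s$ bounds this probability by $e^{-1/(288\rho)}$.

Next let $\Lambda(u)=N\mathbb Ep_u$, a continuous and strictly decreasing function. Since $e^{-x}\le1/(1+x)$,

$$\mathbb P(R\le u)\le e\,\mathbb Ee^{-R/u}\le e\,(1-\Lambda(u)/N)^{N-1}\le e^{1-\Lambda(u)/2}.$$

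So $\mathbb P(\Lambda(R)\ge y)\le e^{1-y/2}$. By Cauchy–Schwarz,

$$\mathbb E[(1+\Lambda(R))^2;\,R<1/2]\lesssim\rho^4.\tag{13}$$

We also need

$$\mathbb E|X'|^k\lesssim\rho\qquad(2\le k\le4).\tag{14}$$

Jensen's inequality gives $\mathbb E[|X'|^4\mid\text{weights}]\le M$. The event that $R<1/2$ or some $w_j>2$ depends only on the weights and has probability $O(\rho)$. It therefore contributes $O(\rho)$ to (14).

Outside that event, $|X'|\le2|\sum_{j\ge2}\bar w_jU_j|$. This sum has mean $(N-1)\mathbb E[(\bar w-\pi)U]=O(\rho)$. The second and fourth moments of its terms each sum to $O(\rho)$. For independent centered vectors,

$$\mathbb E\Big|\sum Z_j\Big|^4\le3\Big(\sum\mathbb E|Z_j|^2\Big)^2+\sum\mathbb E|Z_j|^4.\tag{15}$$

This proves (14) for $k=2,4$, and hence for the values in between.

### B.2 REPLACING THE TOTAL WEIGHT BY ONE

Call a scalar or vector function $k$ on $(0,\infty)$ *regular* if

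- $|k|\lesssim\Lambda$ everywhere;
- $|k|\lesssim\rho$ on $[1/2,\infty)$;
- $|k'|\lesssim\rho$ on $[1/2,2]$.

On $\{R\ge1/2\}$ we then have $|k(R)-k(1)|\lesssim\rho|\zeta|$. By (12) and (13),

$$\|k(R)-k(1)\|_{L^2}\lesssim\rho^{3/2}.\tag{16}$$

Suppose also that $|k''|\lesssim\rho$ on $[1/2,2]$. Then $|k(R)-k(1)-k'(1)\zeta|\lesssim\rho\zeta^2$ on $\{R\ge1/2\}$, so

$$\mathbb Ek(R)=k(1)+O(\rho^2).\tag{17}$$

To check regularity we use $p_u\le2\pi_1$ for $u\ge1/2$, together with $|\partial_up_u|\le p_u/u$ and $|\partial_u^2p_u|\le2p_u/u^2$. These show that $k(u)=N\mathbb E\psi(p_u,U_1)$ is regular whenever

$$\psi(0,U)=0,\qquad|\partial_p\psi|\lesssim p(1+|U|)^2.\tag{18}$$

If moreover $|\partial_p^2\psi|\lesssim(1+|U|)^2$, then (17) applies.

One further function is regular because of the centering. The identity $p_u=\pi_1/u+(1-1/u)\pi_1p_u$ gives

$$k_0(u):=N\mathbb E[p_uU_1]=(1-1/u)\,N\mathbb E[\pi_1p_uU_1].$$

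Hence $k_0$ is regular, satisfies the second derivative bound, and has $k_0(1)=0$. By exchangeability, $\mathbb EX=\mathbb Ek_0(R)$. Also $X-X'=p_R(U_1-X')$ and $\mathbb Ep_R=1/N\le\rho$. Using (17), and conditioning on the weights, we obtain

$$|\mathbb EX|\lesssim\rho^2,\qquad|\mathbb EX'|\lesssim\rho.\tag{19}$$

### B.3 GLOBALLY SMOOTH FUNCTIONS

Suppose first that $G$ has four bounded derivatives everywhere. By (19) we may subtract its affine part, so that $G(0)=0$ and $G'(0)=0$. Write

$$G(x)=\langle A(x),x\rangle,\qquad A(x)=\int_0^1\nabla G(sx)\,ds.$$

Then $A(0)=0$, and $A$ has three bounded derivatives. Exchangeability gives $\mathbb EG(X)=N\mathbb E\langle A(X),p_RU_1\rangle$. Decompose

$$\langle A(pU+(1-p)y),pU\rangle=G(pU)+\langle A(y),pU\rangle+Q(y),$$

$$Q(y):=\langle A(pU+(1-p)y)-A(pU)-A(y),\,pU\rangle.$$

We have $Q(0)=0$. The gradient

$$\psi(p,U):=\nabla Q(0)=p\,[(1-p)A'(pU)-A'(0)]^*U$$

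satisfies (18). Moreover,

$$\|Q''(y)\|\le p|U|\,\big\|(1-p)^2A''(y+p(U-y))-A''(y)\big\|\lesssim p^2(1+|U|)^2(1+|y|).$$

Put $k_1(u)=N\mathbb EG(p_uU_1)$, $k_2(u)=N\mathbb E\psi(p_u,U_1)$ and $k_3(u)=N\mathbb Ep_u^2$. Integrating out sample $1$ yields

$$\mathbb EG(X)=\mathbb Ek_1(R)+\mathbb E\langle A(X'),k_0(R)\rangle+\mathbb E\langle k_2(R),X'\rangle+O\big(\mathbb E[k_3(R)(|X'|^2+|X'|^3)]\big).$$

We bound the four terms in order.

1. The first is $N\mathbb EG(\pi U)+O(\rho^2)$, by (17).
2. The second is $O(\rho^{1/2}\rho^{3/2})$, by (14), (16) and $k_0(1)=0$.
3. The third is $\langle k_2(1),\mathbb EX'\rangle+O(\rho^{3/2}\rho^{1/2})=O(\rho^2)$, by (14), (16) and (19).
4. In the fourth, $k_3(R)\le4\rho$ on $\{R\ge1/2\}$, so (14) gives $O(\rho^2)$. On $\{R<1/2\}$, condition on the weights and use $k_3\le\Lambda$ with (13).

This proves (11) for globally smooth $G$.

### B.4 LARGE KICKS

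For general $G$, take a smooth radial cutoff $\chi$ that equals $1$ for $|x|\le\delta$ and $0$ for $|x|\ge3\delta/2$. Section B.3 handles $\chi G$. The remainder $G_1=(1-\chi)G$ is bounded, vanishes for $|x|\le\delta$, and satisfies (ii) with bound $C\Gamma^2$.

Let $\delta'=\min(2/3,\delta/48)$, and call sample $i$ *large* if $\pi_i\Gamma_i>\delta'$. Then

$$N\mathbb E[\Gamma^2;\text{large}]\le(\delta')^{-2}N\mathbb E[\pi^2\Gamma^4]\lesssim\rho.\tag{20}$$

Let $n$ be the number of large samples, and put $U_i^\flat=\bar w_iU_i1\{i\text{ not large}\}$. If $n=0$ and $R\ge1/2$, then $|X|\le2|\sum U_i^\flat|$. By (20) and the bounds on $\bar w$, this sum has mean $O(\rho)$ and variance $O(\rho)$. Its centered increments have norm at most $6\delta'\le\delta/8$.

We now use the stopping argument of Hoffmann-Jørgensen. For small $\rho$, the event $|\sum U_i^\flat|>\delta/2$ forces the centered sum to exceed $3\delta/8$ in norm. The centered partial sums must first leave the ball of radius $\delta/8$, at which time their norm is at most $\delta/4$. The remaining sum must then exceed $\delta/8$. The first event has probability $O(\rho)$ by Doob's inequality. The second has conditional probability $O(\rho)$ by independence and Chebyshev's inequality. Together with (13), this gives $\mathbb E[|G_1(X)|;n=0]\lesssim\rho^2$.

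Since $0\le n-1\{n\ge1\}\le n(n-1)$ and $\mathbb En(n-1)\lesssim\rho^2$, it follows that

$$\mathbb EG_1(X)=N\mathbb E[G_1(X);\text{sample 1 large}]+O(\rho^2).\tag{21}$$

Fix sample $1$, and let $H(u,y)=G_1(p_uU_1+(1-p_u)y)$. Then

$$\big|H(R,X')-H(1,0)-\partial_uH(1,0)\zeta-\partial_yH(1,0)X'\big|\lesssim\Gamma_1^2(\zeta^2+|X'|^2).$$

When $R\in[1/2,2]$ and $|X'|\le\delta$, this is Taylor's theorem. Otherwise it holds because $H$ is bounded and $\zeta^2+|X'|^2$ is bounded below.

By (12), (14) and (19), the conditional mean of $G_1(X)$ given sample $1$ is therefore $G_1(\pi_1U_1)+O(\rho\Gamma_1^2)$. Insert this into (21) and use (20). Since $G_1(\pi U)=0$ unless the sample is large, we get $\mathbb EG_1(X)=N\mathbb EG_1(\pi U)+O(\rho^2)$. ∎

## C PROOFS OF THEOREMS 1 AND 4

Let $\Gamma$ denote a quantity of the form $Ce^{C|Y|}(1+|x_0|+|\epsilon|)^C$, where $C$ may change from line to line. Its conditional moments given $t$ are bounded uniformly in $t$.

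### C.1 REGULARITY OF TRAINING

In each model, the trained parameter has the form $\Theta(\sum w_iS(z_i)/\sum w_i)$ for a Hilbert space valued summary $S$ with $|S|\le\Gamma$. Put $\bar S=\mathbb E_\nu S$ and $U=S-\bar S$, so that $\mathbb E[\pi U]=0$.

We claim that, for some $\delta>0$, $\Theta$ has four bounded derivatives on the ball of radius $2\delta$ about $\bar S$. We also claim that the map

$$(p,y)\mapsto\Theta(\bar S+pU+(1-p)y),\qquad0\le p<1,\quad|y|<2\delta,\tag{22}$$

has norm at most $C(1+|Y|)$, and has first and second derivatives bounded by $\Gamma$.

*Least squares.* Here $S=(\phi\phi^\top,Y\phi^\top)$, with first component in the symmetric matrices, and $\Theta(K',B')=B'K'^+$, where $+$ denotes the pseudoinverse. Take $\delta=\kappa/4$. Write $\bar S+y=(K_y,B_y)$ and $W_y=B_yK_y^{-1}$, noting that $\frac\kappa2I\preceq K_y\preceq CI$. By the Sherman–Morrison formula, (22) equals

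$$W_y+\frac{p\,(Y-W_y\phi)\phi^\top K_y^{-1}}{1-p+p\,\phi^\top K_y^{-1}\phi}.\tag{23}$$

Since $|\phi|\ge1$, the denominator is at least $1/C$, which bounds the derivatives. It is also at least $p|\phi|^2/C$, which bounds (23) by $C(1+|Y|)$. At $(p,y)=(\pi,0)$, expression (23) is $W_*+J(z)$ with $J$ as in (5).

*Theorem 4(a).* Use the same $S$, with Hilbert–Schmidt norms. Gradient flow gives $\Theta(K',B')=B'\int_0^\tau e^{-sK'}ds$. In (22), with $\delta=1$, the first argument of $\Theta$ has bounded norm and the second has norm $O(1+|Y|)$. Differentiating the exponential series proves the claim.

*Theorem 4(b).* Take $S=\ell_z-\frac12|Y|^2$, viewed as a function of $\theta$ in the Sobolev space $H^s(\mathbb R^P)$ with $s>P/2+6$. It is compactly supported and has norm $O(1+|Y|)$. This space embeds in $C_b^6$. Hence $|\Theta(L)|\lesssim1+\|L\|$. The Grönwall induction of Appendix A bounds the first four derivatives of $\Theta$ by $Ce^{C\|L\|}$, which proves the claim with $\delta=1$.

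In every case, $J=\Theta(\bar S+\pi U)-\Theta(\bar S)$ satisfies

$$|J|\lesssim1+|Y|,\qquad|J|\le\pi\Gamma,\qquad|J-\pi\Theta'(\bar S)U|\le\pi^2\Gamma.$$

Setting $b=N\mathbb EJ$, we conclude that

$$|b|\lesssim\rho,\qquad N\mathbb E[|J|^ke^{C|J|}]\lesssim\rho_k\quad(1\le k\le4).\tag{24}$$

### C.2 THE SHOT NOISE APPROXIMATION

We write $W$ for the parameter in all three models. Let $\Psi$ be admissible, and define

$$\mathcal L\Psi(W)=N\mathbb E[\Psi(W+J)-\Psi(W)].$$

By Section C.1, Proposition 6 applies to $G(x)=\Psi(\Theta(\bar S+x))$. It gives

$$\mathbb E\Psi(\hat W)=\Psi(W_*)+\mathcal L\Psi(W_*)+O(\rho^2).\tag{25}$$

The operator $\mathcal L$ generates a compound Poisson process $(\Xi_s)$ with $\Xi_1=\Xi$. Applying Dynkin's formula twice,

$$\mathbb E\Psi(W_*+\Xi)=\Psi(W_*)+\mathcal L\Psi(W_*)+\int_0^1(1-s)\,\mathbb E\mathcal L^2\Psi(W_*+\Xi_s)\,ds.$$

Taylor's formula reads

$$\mathcal L\Psi(W)=\Psi'(W)b+\int_0^1(1-s)N\mathbb E\,\Psi''(W+sJ)[J,J]\,ds.$$

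By (24), $\mathcal L\Psi$ and its first two derivatives are $O(\rho e^{C|W|})$. Applying the same formula to $\mathcal L\Psi$ gives $|\mathcal L^2\Psi(W)|\lesssim\rho^2e^{C|W|}$. Finally, since $\rho_1=1$,

$$\mathbb Ee^{C|\Xi_s|}\le\exp\big(N\mathbb E[e^{C|J|}-1]\big)\lesssim1.$$

Thus $\mathbb E\Psi(W_*+\Xi)$ agrees with (25) up to $O(\rho^2)$. Lemma 5 now gives (6).

### C.3 THE GAUSSIAN APPROXIMATION

The mean of $\Xi$ is $b$, and its covariance $\Sigma=N\mathbb E[J\otimes J]$ has trace $O(\rho)$. By (24),

$$\mathcal L\Psi(W_*)=\Psi'(W_*)b+\tfrac12\Psi''(W_*)[\Sigma]+O(\rho_3).\tag{26}$$

Expand $\mathbb E\Psi(W_*+\Xi^G)$ to third order. The centered third moment vanishes, so every term other than $\Psi$, $\Psi'b$ and $\frac12\Psi''[\Sigma]$ is $O(\rho^2)$. The remainder is at most $C\,\mathbb E[|\Xi^G|^4e^{C|\Xi^G|}]$. This is $O(\rho^2)$, because $\Xi^G/\sqrt\rho$ is Gaussian with bounded second moment.

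Comparing with (25) and (26), and using $\rho^2\le\rho_3$, gives

$$|\mathbb E\Psi(\hat W)-\mathbb E\Psi(W_*+\Xi^G)|\lesssim\rho_3.\tag{27}$$

Lemma 5 gives (7). ∎

## D PROOF OF THEOREM 2

**Residuals are nondegenerate.** Fix $|W_0|\le L$, let constants depend on $L$, and put $r^0=Y-W_0\phi$. We claim that

$$\operatorname{tr}\operatorname{Cov}(r^0\mid t)\gtrsim1\quad\text{uniformly in }t.\tag{28}$$

For small $t$, condition on $x_0$ and use $r^0=-\epsilon-W_0\phi(\alpha_tx_0,t)+O(\sigma_t|\epsilon|)$. For $t$ bounded away from zero, the left side is at least

$$\mathbb E\operatorname{tr}\operatorname{Cov}(\epsilon\mid x_t)=(\alpha_t/\sigma_t)^2\,\mathbb E\operatorname{tr}\operatorname{Cov}(x_0\mid x_t).$$

The last expectation is positive because $p_0$ is not a point mass. It is nondecreasing in $\sigma_t/\alpha_t$, which is bounded above and below on this range of times. This proves (28).

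**Part (a).** Let $\Psi_1(W)=|W-W_*|^2/(1+|W-W_*|^2)$. Equations (24) and (25) give $\mathbb E\Psi_1(\hat W)\lesssim\rho$, which is the upper bound.

For the lower bound, let $p_i=w_i/\sum_jw_j$. The normal equation for the constant feature gives

$$Q:=\sum p_ir_i^0=(\hat W-W_0)\sum p_i\phi(z_i).$$

Condition on the times. By (28), $\mathbb E|Q|^2\gtrsim|\mathbb EQ|^2+\sum p_i^2$. By (15), $\mathbb E|Q|^4\lesssim(\mathbb E|Q|^2)^2$. The Paley–Zygmund inequality therefore gives $|Q|^2\gtrsim\sum p_i^2$ with probability bounded below. By Markov's inequality we can also require $|\sum p_i\phi(z_i)|\le C$, losing at most half of that probability. Averaging over the times,

$$\mathbb E\min(1,|\hat W-W_0|^2)\gtrsim\mathbb E\sum p_i^2.$$

It remains to compare the right side with $\rho$. Take $a=1$, so that $\mathbb P(w>2)\le3/(2N)\le3/4$. The event that $w_j\le2$ for all $j\ge2$ has probability bounded below. Conditionally on it, $R=\sum_{j\ge2}w_j$ has mean at most $12$. Thus $\mathbb P(R\le24)\gtrsim1$. On $\{R\le24\}$ we have $p_1\ge\pi_1/24$, and independence gives $N\mathbb Ep_1^2\gtrsim\rho$.

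**Part (b).** Sufficiency is (27). For necessity, suppose the matrices $\mathcal G$ exist, and put $Z=|\mathcal G-W_*|^2$.

For a Gaussian of any mean, $\mathbb EZ^2\le3(\mathbb EZ)^2$. Paley–Zygmund then gives $\mathbb E\Psi_1(\mathcal G)\gtrsim\min(1,\mathbb EZ)$. Since $\mathbb E\Psi_1(\mathcal G)\lesssim\rho$, we get $\mathbb EZ\lesssim\rho$ and $\mathbb E\Psi_1^2(\mathcal G)\lesssim\rho^2$. Applying the hypothesis and (25) to $\Psi_1^2$ yields

$$N\mathbb E\min(1,|J|^4)=o(\rho).$$

The first coordinate of $\phi$ and the first diagonal entry of $K$ both equal $1$, so $h\ge1$ by Cauchy–Schwarz. Hence $1-\pi+\pi h\le h\le|\phi||K^{-1}\phi|$, which gives $|J|\ge\pi|r|/|\phi|$.

By (28), Paley–Zygmund and Markov, we have $|r|/|\phi|\gtrsim1$ with conditional probability bounded below, uniformly in $t$. So $N\mathbb E\min(1,|J|^4)\gtrsim\rho_4$. Therefore $\rho_4=o(\rho)$, and (4) gives $\rho_3=o(\rho)$. ∎

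## E PROOF OF THEOREM 3

We use the classical characteristic function argument for triangular arrays. For a test vector $\vartheta$, define

$$\psi(u,t)=\frac1u\,\mathbb E\Big[\exp\Big(\frac{iu\langle\vartheta,S\rangle}{1-u}\Big)-1\,\Big|\,t\Big],\qquad\psi(0,t)=i\langle\vartheta,\mathbb E[S\mid t]\rangle.$$

This function is bounded on $[0,1)\times[0,T]$, and it is continuous there by dominated convergence. Since $w/a=\pi/(1-\pi)$, the characteristic function of $a^{-1}\sum_iw_iS(z_i)$ is

$$\Big(1+\frac1N\int\psi\,d\Pi_N\Big)^N\longrightarrow\exp\int\psi\,d\Pi.$$

The sum in (8) converges absolutely almost surely: finitely many points have $u_j>1/2$, and the others contribute a finite expected total norm. By Campbell's formula, the limit above is the characteristic function of (8). The continuous mapping theorem gives $\hat W\Rightarrow\mathsf B\mathsf K^{-1}$.

By Lemma 5, the map $W\mapsto q_W$ is bounded and locally Lipschitz in $\|\cdot\|$. Euler endpoints converge locally uniformly in $W$. Indeed, the usual convergence holds on $[t_0,T]$, and the remaining displacement is $O(\sqrt{t_0})$. Skorokhod representation and bounded convergence complete the proof. ∎

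## F PROOFS OF THE COROLLARIES

**Corollary 1.** Let $\mu$ be uniform on $(0,T]$ or on the grid, as appropriate. Then $w\lambda=\omega\mu$ with $\omega\to T/Z_\sigma$, and

$$\pi=\frac1{1+a\sigma_t^2},\qquad\nu=\frac{N\omega}a(1-\pi)\mu.$$

The equation defining $a$ gives $(N-1)/\max\sigma_t^2\le a\le N\omega$. Since $\sigma_t^2\sim g_0^2t$, direct integration or summation gives

$$\int\pi\,d\mu\sim\frac{\log N}{g_0^2Ta},\qquad\int\pi^2\,d\mu=O(1/N).$$

Hence $a\sim N\omega$, and the estimates for $\rho$ and $\rho_3$ follow. Also $K\to K_\infty:=(Z_\sigma/T)\bar K$ and $W_*\to\bar B\bar K^{-1}$.

The measures $\pi\mu/\rho$ and $\pi\nu/\rho$ converge weakly to $\delta_0$. Their total masses tend to one, while their masses on $[t_0,T]$ are $O(1/\log N)$. Put

$$J_0=-(\epsilon+e)\,\phi(x_0,0)^\top K_\infty^{-1},\qquad h_0=\phi(x_0,0)^\top K_\infty^{-1}\phi(x_0,0).$$

From (5), $J=[\pi-\pi^2(h-1)]\,r\phi^\top K^{-1}+O(\pi^3\Gamma)$. Since $\mathbb E[\pi r\phi^\top]=0$,

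$$b=-\rho\,\mathbb E[(h_0-1)J_0]+o(\rho),\qquad\Sigma=\rho\,\mathbb E[J_0\otimes J_0]+o(\rho).$$

The population optimum $W_{\rm pop}$ solves $\mathbb E_\mu[(Y-W_{\rm pop}\phi)\phi^\top]=0$. Therefore

$$W_*-W_{\rm pop}=-\frac{N\omega}a\,\mathbb E_\mu[\pi(Y-W_{\rm pop}\phi)\phi^\top]K^{-1}=-\rho\,\mathbb EJ_0+o(\rho).$$

Substituting into (25) and (26), with derivatives evaluated at $W_{\rm pop}$, we obtain

$$\mathbb E\Psi(\hat W)=\Psi(W_{\rm pop})-\rho\,\Psi'\,\mathbb E[h_0J_0]+\tfrac\rho2\,\mathbb E\Psi''[J_0,J_0]+o(\rho).$$

As in Section C.3, a Gaussian with mean $W_{\rm pop}-\rho\mathbb E[h_0J_0]$ and covariance $\rho\mathbb E[J_0\otimes J_0]$ has the same expansion. Apply its deviation from $W_{\rm pop}$ to $-\gamma_t\phi(x,t)$ and average over $\epsilon$. Since $\rho(T/Z_\sigma)^2\sim\log N/(g_0^2Z_\sigma N)$, this gives the stated mean and (9). ∎

**Corollary 2.** The naive target is $Y=-\mathbb E[\epsilon\mid x_t,t]$. Jensen's inequality bounds its exponential moments, so Appendix C applies unchanged. The tower property shows that $\mathbb E[Y\phi^\top\mid t]$ is also unchanged.

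If $p_0$ has finite support, estimate $\epsilon$ by rounding $x_t/\alpha_t$ to the nearest training point. This estimate is exact outside an event of probability $O(e^{-1/(Ct)})$, and its error is always $O(t^{-1/2})$. Conditional expectation is the best estimate in $L^2$, so $Y+\epsilon\to0$ in $L^2$ as $t\to0$. Bounded higher moments extend this to every $L^p$. All the limits in the proof of Corollary 1 are therefore the same. ∎

**Corollary 3.** We have $a\to\infty$ and $\mathbb P(w>x)\sim Ax^{-\eta}$ for some $A>0$. Moreover,

$$\mathbb E\pi^k=\int_0^\infty\frac{kv^{k-1}}{(1+v)^{k+1}}\,\mathbb P(w>av)\,dv\sim\begin{cases}A\eta\,\mathrm B(k-\eta,\eta)\,a^{-\eta},&k>\eta,\\ Ak\,a^{-k}\log a,&k=\eta,\\ a^{-k}\,\mathbb Ew^k,&k<\eta,\end{cases}$$

where $\mathrm B$ is the beta function. The case $k=1$ gives $a\asymp N$, $N\log N$ or $N^{1/\eta}$ for $\eta>1$, $\eta=1$ or $\eta<1$, respectively. The cases $k=2,3$ then give the table.

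If $\eta>1$, then $\nu\to w\lambda/\mathbb Ew$. If $\eta\le1$, then $\nu\Rightarrow\delta_0$, because $\nu([t_0,T])=O(N/a)$. Either limit charges every neighborhood of zero, so $K$ is uniformly positive definite for large $N$.

For $\eta<1$, the moments $\int u^k\,d\Pi_N=\rho_{k+1}$ converge to those of $\mathrm{Beta}(1-\eta,\eta)$. Thus $\Pi=\mathrm{Beta}(1-\eta,\eta)\otimes\delta_0$. Under the substitution $v=u/(1-u)$, the intensity in Theorem 3 becomes a multiple of $v^{-\eta-1}dv$. That multiple only rescales the $v_j$, and it cancels in $\mathsf B\mathsf K^{-1}$. The infinitely many $\phi_j$ span $\mathbb R^{F+1}$ almost surely, so Theorem 3 applies. ∎

**Corollary 4.** Put $\omega=T/Z_\sigma$. For each $A>0$, dominated convergence gives

$$N\,\mathbb E\frac w{w+NA}\longrightarrow\frac\omega A+\frac c{1+Ag_0^2c}.$$

By monotonicity, $a/N$ converges to the unique $A$ at which the right side equals one. This value lies in $[\omega,\omega+g_0^{-2}]$. With $u_0=1/(1+Ag_0^2c)$, the same calculation gives

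$$\Pi=\frac\omega A\,\delta_0\otimes\mathrm{Unif}[0,T]+cu_0\,\delta_{(u_0,0)}.$$

In (8), the integral is $(\bar K,\bar B)/A$. The sum has $\mathrm{Poisson}(c)$ many terms, each with coefficient $1/(Ag_0^2c)$. Theorem 3 gives the stated limit.

Finally, $\rho_k\to cu_0^k\asymp c^{1-k}$ for $k=2,3$ and $c\ge1$. Since $\lim K\succeq\bar K/A$, the constant in (7) is uniform in $c$. ∎
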